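# Identifiability of Deep Sigmoid Networks from Prescribed and Boolean Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The function computed by a generic sigmoid network determines its weights up to permutations and sign changes. Finite-sample versions of this fact use inputs that are generic real vectors or are designed by the learner, so they do not apply to a given discrete dataset. We prove identifiability from prescribed inputs, at every depth and with one more sample than there are parameters. Almost every sigmoid or tanh network with $p$ parameters is determined by its values on any $p+1$ inputs, provided that every hyperplane misses slightly more inputs than the first layer has parameters. On the Boolean cube $\{0,1\}^n$ with $n\ge17$, every architecture with $p\le 2^n-2$ is generically identifiable, whereas none with $p>2^n$ is.

## 1. Introduction

Identifiability asks whether the outputs of a model determine its parameters. It decides whether a student that fits a teacher network exactly has recovered that teacher, and whether a list of input–output pairs discloses a model. In both situations the network is observed on finitely many inputs, which are often discrete and chosen by someone else.

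**Identifiability from the Whole Function.** Sussmann (1992) showed that an irreducible shallow tanh network is determined by its function. Fefferman (1994) proved this for generic deep networks by locating their complex singularities, and Vlačić and Bölcskei (2021) weakened his genericity assumptions. These arguments continue the function analytically in its input, which requires infinitely many values.

**Generic and Designed Inputs.** For an analytic model with $p$ parameters, $2p+1$ generic inputs separate all distinct functions (Sontag, 1996; 2002). Sarangi et al. (2026) apply results of this kind to network probing, and Grohs and Trödler (2026) study rank and stable sampling for tanh networks. For shallow networks, Fornasier et al. (2022) recover the weights from queries, and Xia and Xu (2025) construct a universal sampling set whose size is exponential in the width.

**Prescribed Inputs.** A theorem about generic inputs discards a null set of datasets, and all Boolean or integer datasets together form a null set. For a given sample, Bona-Pellissier et al. (2022) provide rank tests for local identifiability of ReLU networks. To our knowledge, no earlier result shows that a generic deep sigmoid network is determined by its values on the Boolean cube.

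**Contribution.** We prove global identifiability from prescribed inputs, up to the parameter count.

1. Section 2 defines the problem and explains why the known arguments do not settle it.
2. Section 3 introduces a rank condition on the inputs that involves only the first layer.
3. Section 4 shows that this condition and one spare sample give identifiability at every depth. It then establishes the condition for input sets that are not concentrated on a hyperplane, and for the Boolean cube.
4. Section 5 outlines the proofs and credits the tools they use.

Complete proofs are in the Appendix.

## 2. Previous Work on Identifiability

**Formal Definition.** Let $\sigma(z)=1/(1+e^{-z})$. An architecture consists of an input dimension $n_0=n\ge1$ and hidden widths $n_1,\dots,n_H\ge1$, with $H\ge 1$. It computes
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f(x;\theta)=c+a^\top h^H .$$
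The number of parameters is $p=\sum_{l}n_l(n_{l-1}+1)+n_H+1$.

Permuting the neurons of a layer preserves $f$. Since $\sigma(-z)=1-\sigma(z)$, so does negating a preactivation and adjusting the next layer. These operations generate a finite group $\mathcal G$ of linear maps of $\mathbb R^p$.

Let $X\subset\mathbb R^n$ be a set of $N$ distinct inputs, and put $F(\theta)=(f(x;\theta))_{x\in X}$. We say that $X$ **identifies** the architecture if, for Lebesgue-almost every $\theta$ and for every $\tilde\theta\in\mathbb R^p$,
$$F(\tilde\theta)=F(\theta)\quad\Longrightarrow\quad\tilde\theta\in\mathcal G\theta .$$

**Remark 2.1.** The identity $\tanh z=2\sigma(2z)-1$ converts tanh networks into sigmoid networks by an invertible linear change of parameters. All our results therefore hold for tanh as well.

**The Obstacle.** Arguments of Sontag's type add one generic input at a time, and each input lowers the dimension of the set of competing parameters. With $2p+1$ inputs they cover every parameter vector, which is stronger than our almost-everywhere conclusion. However, they need the freedom to perturb the inputs. When $X$ is fixed, one must prove both that enough equations are independent and that a spare equation removes all distant solutions.

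## 3. Conditions on the Input Set

We regard functions on $X$ as vectors and multiply them entrywise. Angle brackets denote linear span, and $e_x$ is the indicator vector of the point $x$. Let $L$ be the space of affine functions restricted to $X$. Define
$$\delta(X)=\min\{|X\setminus \Pi| : \Pi\subset\mathbb R^n\text{ an affine hyperplane}\}.$$
Every nonzero affine function is nonzero on at least $\delta(X)$ inputs. If $\delta(X)\ge1$, then $\dim L=d:=n+1$.

**A Toy Example.** Counting parameters can give the wrong answer on discrete inputs. Consider $\sum_{j=1}^3a_je^{w_j^\top x}$ on $\{0,1\}^4$, which has 15 parameters and 16 values. Arrange the values in a $4\times4$ matrix with rows indexed by $(x_1,x_2)$. This matrix has rank at most three, and so does the matrix with rows indexed by $(x_1,x_3)$. The two determinants are non-proportional irreducible polynomials. The values therefore lie in a set of dimension at most 14, and the model is not even locally identifiable.

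The following condition excludes such behavior in the first layer. For $z\in L$, let
$$T(z)=\langle\sigma(z)\rangle+\sigma'(z)L .$$
The *list* of $z$ consists of the $d+1$ vectors $\sigma(z)$ and $\sigma'(z)\ell$, where $\ell$ runs through a basis of $L$.

**Definition 3.1.** The set $X$ is **$m$-regular** if $\delta(X)\ge5$ and there are $z_1,\dots,z_m\in L$ for which $T=\langle1\rangle+\sum_jT(z_j)$ satisfies:

- **(R1)** $\dim T=m(d+1)+1$;
- **(R2)** the only $\ell\in L$ with $\sigma''(z_1)\,\ell L\subset T$ is $\ell=0$.

Together, (R1) and (R2) say that one homogeneous linear system has only the zero solution. Its unknowns are $\ell$ and the coefficients that express $\sigma''(z_1)\ell\ell^*$ in terms of $1$ and the lists, for each basis element $\ell^*$ of $L$.

The condition is therefore stable under small perturbations of the lists. If it holds for one complex choice of the $z_j$, then it holds for generic real choices. By symmetry it then holds with any $z_j$ in place of $z_1$. Throughout, *generic* means outside the zero set of a nonzero analytic function.

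## 4. Identifiability of Deep Sigmoid Networks

### 4.1. Identifiability at Every Depth

Our first result shows that the layers after the first affect the sufficient condition only through $p$.

**Theorem 4.1 (Reduction to the first layer).** *If $X$ is $n_1$-regular and $N\ge p+1$, then $X$ identifies the architecture.*

Appendix A proves Theorem 4.1.

### 4.2. Identifiability from Prescribed Inputs

Put $\Delta=\max\{n_1,2\}(n+2)+2$.

**Theorem 4.2 (Prescribed inputs).** *If $N\ge p+1$ and $\delta(X)\ge\Delta$, then $X$ identifies the architecture. If $N<p$ or $\delta(X)<n_1$, then almost every $\theta$ shares its values on $X$ with a continuum of other parameters.*

**Corollary 4.3.**

1. *Any $N\ge\max\{p+1,\Delta+n\}$ inputs, no $n+1$ of which lie on a hyperplane, identify the architecture.*
2. *Let $N=p+1$ satisfy $4\Delta\le N\le2^n$. A uniformly random $N$-element subset of $\{0,1\}^n$ identifies the architecture with probability at least $1-N^n\exp(-2(N/4-n)^2/N)$.*

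Appendix B proves Theorem 4.2 and Corollary 4.3.

### 4.3. Identifiability from Boolean Inputs

The cube has $\delta=2^{n-1}$, so Theorem 4.2 allows the first layer to use about half of the available equations. The next result removes this restriction.

**Theorem 4.4 (Boolean inputs).** *Let $n\ge17$. The cube $\{0,1\}^n$ identifies every architecture with $p\le2^n-2$. If $H\ge2$, then $p\le2^n-1$ suffices. The cube identifies no architecture with $p>2^n$.*

Appendix C proves Theorem 4.4. For one hidden layer, it follows that the largest identifiable width is exactly $\lfloor(2^n-1)/(n+2)\rfloor$ whenever $n+2$ divides neither $2^n-1$ nor $2^n-2$. Otherwise a single width is left undecided.

## 5. Outline of the Proof Strategy

**Proof Sketch.** If identifiability fails on a set of positive measure, there is a second solution $\tilde\theta$ that depends analytically on $\theta$. The spare sample provides a vector $\lambda$ orthogonal to the Jacobians of both networks. We show that the tensor
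$$\sum_{u}\sum_{x\in X}\lambda_x\,\partial_{b_u}f(x)\ \otimes_{\mathbb Q}\ z_u(x),$$
where $u$ ranges over the hidden neurons, is the same for both. It resembles the Dehn invariant of a polyhedron, and its invariance comes from the residue argument of Ax (1971).

A theorem of Rado on independent transversals limits the rational relations among the left factors. As a result, differences of last-layer preactivations of $\tilde\theta$ are, up to constants, rational combinations of preactivation differences of $\theta$. Comparing the zeros and poles of cross-ratios then matches the two last layers, and induction on the depth finishes the proof.

**Related Techniques.** We separate sigmoids by their poles, as do Fefferman (1994) and Tran et al. (2026). Condition (R2), and its use for one hidden layer, adapt the tangential contact and Hessian criteria for tensors of Chiantini and Ottaviani (2012) and Chiantini et al. (2014). We verify regularity through large-weight limits in the spirit of Draisma (2008). The splitting of the cube into two facets is a form of the Horace method (Alexander and Hirschowitz, 1995). Catalisano et al. (2011) determined the corresponding dimensions for sums of product tensors, including the exception in our toy example.

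## 6. Conclusion

For generic sigmoid networks, a dataset that is not concentrated on a hyperplane determines the weights as soon as it has more points than the network has parameters. The borderline case $N=p$ is not decided here, nor is the case $p=2^n-1$ for one hidden layer on the cube. Our results concern scalar outputs and exact values, and they do not give an efficient recovery algorithm.

---

## A. Proofs of Identifiability at Every Depth

For a hidden neuron $u$, write $z_u$, $h_u=\sigma(z_u)$ and $t_u=e^{z_u}$ for the corresponding vectors in $\mathbb R^X$. Their entries are analytic functions of $\theta$. We number the neurons of the last hidden layer $1,\dots,k$, where $k=n_H$. With $t=e^z$, we will use
$$\sigma'=\sigma(1-\sigma),\qquad\sigma''=\sigma'(1-2\sigma),\qquad\frac{\sigma}{\sigma'}=1+t,\qquad\frac{1-\sigma}{\sigma'}=1+t^{-1}.\tag{1}$$

### A.1. Results on Independence

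**Lemma A.1.**

1. *If $y\in\mathbb R^X$ has distinct entries, the functions $b\mapsto\sigma(y_x+b)$, $x\in X$, are linearly independent, and so are their derivatives.*
2. *For generic $\theta$, every $z_u$ has distinct entries, and the vectors $1,h^l_1,\dots,h^l_{n_l}$ are independent on every set of $n_l+1$ inputs.*
3. *Let $l\ge2$. The functions $t_v(x)$, for $v$ in layer $l$ and $x\in X$, are algebraically independent over the field generated by $\mathbb C$, the coordinates of $\theta$, and the $t_u(x)$ of earlier layers.*
4. *Rationally independent elements of the $\mathbb Q$-span of all the $z_u(x)$ have algebraically independent exponentials over $\mathbb C$.*

*Proof.* (1) The poles $b\in-y_x+(2\mathbb Z+1)\pi i$ are disjoint for different $x$.

(2) A generic affine function separates the points of $X$, and $\sigma$ is injective. Induction on the layer gives the first claim. By (1), the vectors $\sigma(y+b1)$, $b\in\mathbb R$, span $\mathbb R^X$. Choosing the biases of layer $l$ one at a time therefore makes any given minor nonzero, which gives the second claim.

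(3) Clear denominators in a polynomial relation, and fix the parameters of the earlier layers. By (1) and (2), for almost every such choice the numbers $h^{l-1}_1(x)$, $x\in X$, are rationally independent. Distinct monomials in the $t_v(x)$ are then exponentials of distinct linear forms in $(W^l,b^l)$. Such exponentials are linearly independent over the polynomials. Every coefficient of the relation thus vanishes almost everywhere, and hence identically.

(4) The first-layer functions $z_u(x)$ are linear forms in $\theta$, so a rational basis chosen among them has algebraically independent exponentials. By (3), this remains true after adding all the deeper $z_u(x)$. It also remains true after dividing these functions by a common integer. The exponentials in question are multiplicatively independent Laurent monomials in the resulting variables. ∎

**Lemma A.2.** *Let $K$ be a field. For each $x\in X$, let $r_x$ be a row of polynomials over $K$, where different rows use disjoint sets of variables. Let $V_x$ be the span of the coefficient vectors of $r_x$. The rank of the matrix with rows $r_x$ equals the largest rank obtained by choosing one vector from each $V_x$, and this equals*
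$$\min_{S\subset X}\Big(|X\setminus S|+\dim\sum_{x\in S}V_x\Big).$$

*Proof.* Minors are multilinear in the rows, and the coefficients of a minor are the minors formed from coefficient vectors. This proves the first equality. The second is Rado's theorem in its deficiency form (Rado, 1942; Perfect, 1969). ∎

Let $\mathcal O$ be the ring of holomorphic germs at a point of $\mathbb C^p$, and let $\mathcal M$ be its fraction field. Let $\Omega$ be the module of Kähler differentials of $\mathcal M$ over $\mathbb C$, with universal derivation $\mathrm d$. This derivation obeys only the algebraic rules of differentiation. For $\xi\in\mathcal O$, put
$$\omega(\xi)=e^{-\xi}\,\mathrm d(e^\xi)-\mathrm d\xi .$$
The map $\omega$ is additive and vanishes on constants. The next lemma is the core of the proof in Ax (1971), and we recall its argument.

**Lemma A.3 (Ax).** *The map $\mathcal M\otimes_{\mathbb Q}(\mathcal O/\mathbb C)\to\Omega$ given by $g\otimes\xi\mapsto g\,\omega(\xi)$ is injective.*

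*Proof.* Suppose $\sum_ig_i\,\omega(\xi_i)=0$ is a shortest nontrivial relation with the $\xi_i$ rationally independent modulo constants. Normalize it so that $g_1=1$. Each partial derivative $\partial$ acts on $\Omega$ by $g\,\mathrm d\xi\mapsto(\partial g)\,\mathrm d\xi+g\,\mathrm d(\partial\xi)$, and this action sends every $\omega(\xi)$ to zero. Minimality forces all $\partial g_i$ to vanish, so the $g_i$ are constants.

Write the $g_i$ as integer combinations of rationally independent constants $c_j$. The relation becomes
$$\sum_jc_j\,\frac{\mathrm d(e^{\eta_j})}{e^{\eta_j}}=\mathrm d\Big(\sum_jc_j\eta_j\Big),$$
where the $\eta_j$ are integer combinations of the $\xi_i$ and, say, $\eta_1$ is nonconstant. In characteristic zero the same relation holds in the differentials of the field generated by all $\eta_j$ and $e^{\eta_j}$. View this field as the function field of a curve, over a subfield over which $e^{\eta_1}$ is transcendental. At a zero of $e^{\eta_1}$, the left side has residue $\sum_jc_j\operatorname{ord}(e^{\eta_j})\ne0$. The right side is exact and has residue zero, a contradiction. ∎

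### A.2. Results on the Tangent Spaces

Let $T_\theta\subset\mathbb R^X$ be the column space of the Jacobian of $F$. Call an analytic map $V:\mathbb R^p\to\mathbb R^X$ *tangent* if $V(\theta)\in T_\theta$ for generic $\theta$. This amounts to the vanishing of certain minors, so it can be checked on any nonempty open set.

**Proposition A.4.** *Let $X$ be $n_1$-regular and let $N\ge p+1$.*

- **(a)** *For every $x_0\in X$, the Jacobian restricted to $X\setminus\{x_0\}$ has generic rank $p$.*
- **(b)** *A fixed vector $\zeta\in\mathbb R^X$ is tangent only if $\zeta\in\langle1\rangle$.*
- **(c)** *Let $H\ge2$, and fix $\zeta_u\in\mathbb R^X$ for each hidden neuron $u$. If $\sum_u\zeta_u\,\partial_{b_u}F$ is tangent, then $\zeta_v\in\langle1\rangle$ for every $v$ in the last hidden layer.*

*Proof.* We use induction on $H$.

**Step 1.** Let $H=1$. Then $T_\theta=T$ whenever all $a_j\ne0$. If $\zeta$ is tangent, (R1) gives
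$$\zeta=c_0+\sum_j\big(c_j\sigma(z_j)+\sigma'(z_j)\ell_j\big),$$
with scalars $c_j$ and elements $\ell_j\in L$ that are locally analytic in $z_1,\dots,z_{n_1}$. Differentiating with respect to $z_j$ gives $\sigma''(z_j)\ell_jL\subset T$, so $\ell_j=0$ by (R2). The same differentiation now gives $c_j\sigma'(z_j)L\subset\langle1,\sigma(z_1),\dots,\sigma(z_{n_1})\rangle$. By (R1), $c_j=0$ for $j\ge1$, which proves (b).

In particular, $e_{x_0}\notin T$ generically. Restriction to $X\setminus\{x_0\}$ is then injective on $T$, which proves (a).

**Step 2.** Let $H\ge2$, and let $K$ be the field of Lemma A.1(3) for $l=H$. Write $\theta=(\vartheta,a,c)$. The row of the Jacobian at $x$ is
$$\Big(\sum_{v=1}^ka_v\,h_v(x)\big(1-h_v(x)\big)\nabla_\vartheta z_v(x),\ h_1(x),\dots,h_k(x),\ 1\Big).$$
The $h_v(x)$ are algebraically independent over $K$, while $a_v$ and the entries of $\nabla_\vartheta z_v(x)$ lie in $K$. Lemma A.2 applies with
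$$V_x=\langle\nabla_\vartheta z_1(x),\dots,\nabla_\vartheta z_k(x)\rangle\oplus K^{k+1}.$$

Each $z_v$ is the output of a subnetwork with $H-1$ hidden layers and
$$p^-=p-(k-1)(n_{H-1}+1)-(k+1)$$
parameters. By induction, there is a set $S_1\subset X\setminus\{x_0\}$ of size $p^-$ on which the gradients of $z_1$ are independent. Since $N-1\ge p$, we can choose further disjoint subsets of $X\setminus\{x_0\}$: sets $S_2,\dots,S_k$ of size $n_{H-1}+1$, and a set $S_0$ of size $k+1$.

Choose $\nabla_\vartheta z_v(x)\in V_x$ for $x\in S_v$, and the standard basis of $K^{k+1}$ on $S_0$. The resulting $p\times p$ matrix is block triangular. Its diagonal blocks for $v\ge2$ have rows $(h^{H-1}(x),1)$ and are invertible by Lemma A.1(2). This proves (a).

**Step 3.** Suppose that $\zeta+\sum_u\zeta_u\partial_{b_u}F$ is tangent. Its entry at $x$ is
$$\zeta(x)+\sum_{v=1}^ka_vh_v(x)\big(1-h_v(x)\big)\nu_v(x),\qquad\nu_v=\zeta_v+\sum_{u\text{ in layers}<H}\zeta_u\,\partial_{b_u}z_v .$$
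Append this column to the Jacobian, and let $V_x^+\subset K^{p+1}$ be the new coefficient spaces. The rank is still $p$, so Lemma A.2 gives a set $S$ with
$$|X\setminus S|+\dim\sum_{x\in S}V_x^+=p .$$
If some $x_0$ lay outside $S$, the Jacobian on $X\setminus\{x_0\}$ would have rank at most $p-1$, contrary to (a). Hence $S=X$.

The space $\sum_xV_x^+$ has dimension $p$ and projects onto $K^p$, so it is the graph of a linear functional $(\dot\vartheta,\dot a,\dot c)$. Evaluating this functional on the coefficient vectors gives
$$\zeta(x)=\dot c,\qquad\nu_v(x)=\nabla_\vartheta z_v(x)\cdot\dot\vartheta\qquad\text{for all }x\in X.$$
The first identity proves (b).

The second identity says that $\nu_v$ is tangent for the subnetwork with output $z_v$. Doubling the incoming weights of $v$ preserves the tangent space of that subnetwork and doubles $\nu_v-\zeta_v$. Hence $\zeta_v$ is itself tangent for the subnetwork. Part (b) at depth $H-1$ now gives (c). ∎

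### A.3. Reduction to the First Layer – Theorem 4.1

*Proof.* We use induction on $H$, and suppose that $X$ does not identify the architecture.

**Step 1 (An analytic second solution).** The set
$$\{(\theta,\tilde\theta):F(\tilde\theta)=F(\theta),\ \tilde\theta\notin\mathcal G\theta\}$$
is open in a real analytic set, so it is a countable union of analytic manifolds. Its projection to $\theta$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. We obtain an analytic map $\tilde\theta=\varphi(\theta)$ on an open set, with $F\circ\varphi=F$ and $\varphi(\theta)\notin\mathcal G\theta$ throughout.

By Proposition A.4(a), we may shrink the domain so that the Jacobian of $F$ has rank $p$ there. The chain rule shows that $\varphi$ is a local diffeomorphism and that $T_{\tilde\theta}=T_\theta$. After further shrinking, both networks have any finite list of generic properties. Tildes denote quantities of the second network, regarded as functions of $\theta$. We may compose $\varphi$ with elements of $\mathcal G$.

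**Step 2 (The invariant).** Assume in this step that $H\ge2$. Let $Z$ be the $\mathbb Q$-span of the differences $z_u(x)-z_u(y)$, over all hidden neurons $u$ and all $x,y\in X$. We claim that
$$\tilde z_v(x)-\tilde z_v(y)\in Z+\mathbb C\qquad\text{for every last-layer neuron }v.\tag{2}$$

Work with germs at a point of the domain of $\varphi$. Since $\sigma(\xi)=e^\xi/(1+e^\xi)$, we have $\mathrm d\,\sigma(\xi)=\sigma'(\xi)\big(\mathrm d\xi+\omega(\xi)\big)$. Thus $\omega(z_u(x))$ propagates through the network like a change in the bias $b_u$, and
$$\mathrm df(x)=\sum_i\partial_{\theta_i}f(x;\theta)\,\mathrm d\theta_i+\sum_u\partial_{b_u}f(x;\theta)\,\omega(z_u(x)).$$
The same formula holds for the second network, with the same left side.

Let $\lambda\in\mathcal M^X$ annihilate the common column space of the two Jacobians. Multiply both formulas by $\lambda_x$, sum over $x$, and apply Lemma A.3. In $\mathcal M\otimes_{\mathbb Q}(\mathcal O/\mathbb C)$ we obtain
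$$\sum_{u,x}\lambda_x\,(\partial_{b_u}f)(x;\theta)\otimes z_u(x)=\sum_{u,x}\lambda_x\,(\partial_{b_u}f)(x;\tilde\theta)\otimes\tilde z_u(x).\tag{3}$$
For each $u$ we have $\sum_x\lambda_x\partial_{b_u}f(x;\theta)=0$. The left side of (3) can therefore be written using only elements of $Z$ as right factors.

Let $\chi:\mathcal O\to\mathbb Q$ be any $\mathbb Q$-linear map that vanishes on $Z+\mathbb C$, and put $\zeta_u(x)=\chi(\tilde z_u(x))$. Applying $1\otimes\chi$ to (3) shows that every such $\lambda$ annihilates $\sum_u\zeta_u(\partial_{b_u}F)(\tilde\theta)$. Since $\varphi$ is a local diffeomorphism, $\sum_u\zeta_u\partial_{b_u}F$ is tangent. Proposition A.4(c) gives $\chi(\tilde z_v(x)-\tilde z_v(y))=0$. As $\chi$ was arbitrary, (2) follows.

**Step 3 (The last layers span the same space).** Let $D=\partial/\partial a_i$. We show that $D\tilde z_v=0$ for every last-layer neuron $v$.

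*(i) The case $H=1$.* The space $T_\theta$ does not depend on $a_i$ and contains $\sigma'(\tilde z_v)L$. Differentiation gives $\sigma''(\tilde z_v)(D\tilde z_v)L\subset T_\theta=T_{\tilde\theta}$. Now (R2) gives $D\tilde z_v=0$.

*(ii) The case $H\ge2$.* Elements of $Z$ do not depend on $a_i$, so (2) gives $D\tilde z_v=\beta_v1$ for scalars $\beta_v$. The $3k+1$ vectors
$$1,\quad\sigma(\tilde z_v),\quad\sigma'(\tilde z_v),\quad\sigma''(\tilde z_v)\qquad(v=1,\dots,k)\tag{4}$$
are generically independent by Lemmas A.1(3) and A.2. Indeed, their entries at $x$ are linearly independent polynomials in the $\tilde h_v(x)$, and $N>p\ge3k+1$. When $0=D^2F$ is expanded in the vectors (4), the coefficient of $\sigma''(\tilde z_v)$ is $\tilde a_v\beta_v^2$. Hence $\beta_v=0$.

In both cases, $h_i=DF=D\tilde c+\sum_v(D\tilde a_v)\tilde h_v$. Therefore
$$E:=\langle1,h_1,\dots,h_k\rangle=\langle1,\tilde h_1,\dots,\tilde h_k\rangle .$$

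**Step 4 (Matching the neurons).** Write $\tilde h_v=\alpha_v+\sum_iM_{vi}h_i$, where $M$ is analytic and invertible. Differentiating by $D=\partial/\partial b_i$, for a last-layer neuron $i$, gives
$$\sigma'(\tilde z_v)\,D\tilde z_v\equiv M_{vi}\,\sigma'(z_i)\pmod E.\tag{5}$$
Put $\Lambda=L$ if $H=1$, and $\Lambda=\langle1\rangle$ if $H\ge2$. Then $D\tilde z_v\in\Lambda$. For $H\ge2$ this follows from (2), because elements of $Z$ do not depend on last-layer biases.

By (R1) or (4), the spaces $\sigma'(\tilde z_v)\Lambda$ are independent modulo $E$. The same facts for the first network give $\sigma'(z_i)\notin E$. So (5) allows at most one nonzero entry in each column of $M$. After permuting neurons, each $\tilde h_v$ is a nonconstant affine function of $h_v$.

**Step 5 (One neuron).** Drop the index and write $\tilde h=\alpha+\beta h$ with $\beta\ne0$. We show that $\tilde z=\pm z$.

*(i) The case $H=1$.* Differentiating with respect to $z\in L$ gives $\sigma'(z)L\subset\sigma'(\tilde z)L+\langle1,\tilde h\rangle$. Hence the vector
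$$r=\sigma'(\tilde z)-\beta^2\sigma'(z)=\alpha(1-\alpha)+\beta(1-2\alpha-\beta)h$$
satisfies $rL\subset\sigma'(\tilde z)L+\langle1,\tilde h\rangle$. Write $r=\kappa_1\tilde h+\kappa_2(1-\tilde h)$, and fix $\ell\in L$ with distinct entries. Dividing by $\sigma'(\tilde z)$ and using (1), we get
$$\kappa_1\ell\tilde t+\kappa_2\ell\tilde t^{-1}\in L+\langle\tilde t,\tilde t^{-1}\rangle .$$

The four vectors $\tilde t,\ell\tilde t,\tilde t^{-1},\ell\tilde t^{-1}$ are generically independent modulo $L$. To see this, take $\tilde z=s\ell$ and let $s\to\infty$. Their span converges to the coordinate space on the two highest and two lowest points of $\ell$. This space meets $L$ trivially because $\delta(X)\ge5$.

It follows that $r=0$, so $(\alpha,\beta)$ is $(0,1)$ or $(1,-1)$. Thus $\tilde z=\pm z$.

*(ii) The case $H\ge2$.* The vector $\tilde t$ is obtained from $t$ by one Möbius transformation, so their cross-ratios agree. Put
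$$B_{xy}=t(x)/t(y)-1,\qquad\tilde B_{xy}=\tilde t(x)/\tilde t(y)-1 .$$
By (2), all of these lie in the ring $\mathbb C[e^\xi:\xi\in\Gamma]$ for some finitely generated subgroup $\Gamma\subset Z$. By Lemma A.1(4), this is a Laurent polynomial ring, so it has unique factorization.

Two binomials with non-proportional exponents are coprime, since their common zeros have codimension two in the torus. By Lemma A.1(3), the $B_{xy}$ for distinct unordered pairs are therefore coprime, and so are the $\tilde B_{xy}$.

Label any five inputs $1,\dots,5$, and write $\doteq$ for equality up to a unit. Equality of the cross-ratios reads
$$\frac{B_{12}B_{34}}{B_{13}B_{24}}\doteq\frac{\tilde B_{12}\tilde B_{34}}{\tilde B_{13}\tilde B_{24}}.$$
Both fractions are in lowest terms, so $B_{12}B_{34}\doteq\tilde B_{12}\tilde B_{34}$. Likewise $B_{12}B_{35}\doteq\tilde B_{12}\tilde B_{35}$. Taking greatest common divisors gives $B_{12}\doteq\tilde B_{12}$, which means $\tilde t(1)/\tilde t(2)=(t(1)/t(2))^{\pm1}$.

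Thus $|\tilde z(x)-\tilde z(y)|=|z(x)-z(y)|$ for all $x,y$, and so $\tilde z=\pm z+\gamma1$ for a real scalar $\gamma$. After a sign change of the neuron, we may take the plus sign. Then
$$\frac{e^\gamma\tau}{1+e^\gamma\tau}=\alpha+\frac{\beta\tau}{1+\tau}$$
holds at the $N\ge5$ distinct values $\tau=t(x)$. Clearing denominators gives an equation of degree at most two, so it holds identically. Comparing poles gives $\gamma=0$.

**Step 6 (Removing the last layer).** After shrinking the domain and applying an element of $\mathcal G$, we have $\tilde z_v=z_v$ on $X$ for all last-layer neurons $v$.

If $H=1$, the hidden parameters agree because $X$ affinely spans $\mathbb R^n$.

If $H\ge2$, apply the induction hypothesis to the subnetwork with output $z_1$. For almost every $\theta$, a further element of $\mathcal G$ makes the first $H-1$ layers agree without changing any $\tilde z_v$. Lemma A.1(2) then shows that $W^H$ and $b^H$ agree.

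In both cases, Lemma A.1(2) shows that $a$ and $c$ agree. Hence $\varphi(\theta)\in\mathcal G\theta$ for some $\theta$, contradicting Step 1. ∎

## B. Proofs of Identifiability from Prescribed Inputs

From now on, vector spaces are complex. A nonzero complex affine function is still nonzero on at least $\delta(X)$ inputs. For $P\subset X$, we write $\mathbb C^P$ for the span of the $e_x$ with $x\in P$.

### B.1. Results on Large Weights

**Lemma B.1.** *Let $U\subset\mathbb C^X$ be a subspace with $\dim U+1<\delta(X)$. Let $w$ be a real affine function such that $|w|$ has distinct nonzero entries and $1_{w>0}\notin U$. As $s\to\infty$, the space $(U+T(sw))/\sigma'(sw)$ converges to $L\oplus\mathbb C^P$, for a set $P$ of size $\dim U+1$.*

*Such a $w$ exists. Consequently, $\dim(U+T(z))=\dim U+d+1$ for generic $z$.*

*Proof.* Call the point of largest $|w|$ in the support of a vector its leading point. Choose a basis of $U\oplus\langle1_{w>0}\rangle$ whose leading points are distinct, and let $P$ be the set of these points.

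In each basis vector, replace $1_{w>0}$ by $\sigma(sw)$. By (1), the entry at $x$ changes by $O(\sigma'(sw(x)))$. Divide the vector by $\sigma'(sw)$ and multiply it by the scalar $\sigma'(sw(y))$, where $y$ is its leading point. The result converges to a nonzero multiple of $e_y$.

These vectors and $L$ span the space in question. Since $|P|<\delta(X)$, we have $L\cap\mathbb C^P=0$, which proves the convergence.

For existence, take an affine function with distinct entries. The indicators of its upper level sets span $\mathbb C^X$, so one of them lies outside $U$. Subtract a generic threshold that defines this level set. ∎

Given an ordering of $X$, the *greedy basis* $B$ consists of the points that are not in the affine span of their predecessors. Let $\ell_b$, $b\in B$, be its barycentric coordinates. Then $\ell_b$ vanishes at every point that precedes $b$.

**Lemma B.2.** *If $\delta(X)\ge2d+2$, then $\langle1\rangle+T(z)+\sigma''(z)L$ has dimension $2d+2$ for generic $z$.*

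*Proof.* By (1), multiplication by $(1+t)/\sigma'(z)$ maps this space onto
$$L+tL+\langle t^2,t^{-1}\rangle .$$
Take $z=sw$, where $w$ is real with distinct entries, and let $s\to\infty$. Let $B$ be the greedy basis for decreasing $w$, and let $y$ be the lowest point of $w$. Then $t\ell_b/t(b)\to e_b$ and $t(y)\,t^{-1}\to e_y$. Also $y\notin B$, since otherwise $\ell_y$ would be supported on one point.

The vector $\rho=t^2-t\sum_bt(b)\ell_b$ vanishes on $B$. For $x\notin B$, let $b(x)$ be the highest point of $B$ with $\ell_{b(x)}(x)\ne0$. Then
$$\rho(x)\sim-\ell_{b(x)}(x)\,e^{s(w(x)+w(b(x)))}.$$
After normalization, $\rho$ converges to a nonzero vector supported on the maximizers of $w(x)+w(b(x))$. There is at most one maximizer for each value of $b(x)$, so there are at most $d$.

The point $y$ is not a maximizer. Indeed, $\ell_{b(y)}$ is nonzero at some $x\notin B\cup\{y\}$, and this point satisfies $w(x)>w(y)$ and $w(b(x))\ge w(b(y))$.

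We have found $d+2$ limit vectors with disjoint supports, covering at most $2d+1$ points in total. Since $\delta(X)>2d+1$, they are independent modulo $L$. ∎

### B.2. Prescribed Inputs – Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* **Step 1.** Let $m=n_1$ and suppose $\delta(X)\ge\Delta$. Start with the space of Lemma B.2 for $z_1$, and add $T(z_2),\dots,T(z_m)$ one at a time. Before each addition the dimension is at most $m(d+1)\le\delta(X)-2$, so Lemma B.1 applies.

We obtain $\dim(T+\sigma''(z_1)L)=m(d+1)+1+d$. This gives (R1). It also shows that $\sigma''(z_1)\ell\in T$ forces $\ell=0$, which gives (R2). Hence $X$ is $m$-regular, and Theorem 4.1 applies.

**Step 2.** If $N<p$, the Jacobian has rank less than $p$ everywhere. The same is true if $\delta(X)<n_1$. To see this, take a nonzero affine function supported on fewer than $n_1$ inputs. Adding it to one of the first-layer preactivations gives $n_1$ independent parameter directions, and all of them change the outputs only on that support.

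In either case, the constant rank theorem gives fibers of positive dimension on the set where the rank is maximal. That set has full measure. ∎

*Proof of Corollary 4.3.* In part 1 we have $\delta(X)\ge N-n\ge\Delta$.

For part 2, it suffices to bound the probability that $\delta(X)<N/4$. In that event, more than $3N/4$ sample points lie in the affine span of at most $n$ of them. There are at most $N^n$ choices for the indices of the spanning points.

Their span contains at most half of the cube. Given the spanning points, the number of other sample points in the span is hypergeometric with mean at most $N/2$. It must exceed $3N/4-n$. Hoeffding's (1963) inequality for sampling without replacement bounds this probability by $\exp(-2(N/4-n)^2/N)$. A union bound completes the proof. ∎

## C. Proofs of Identifiability from Boolean Inputs

Let $Q_n=\{0,1\}^n$. We use the standard fact that a nonzero multilinear polynomial of degree at most $j$ is nonzero on at least a $2^{-j}$ fraction of the cube.

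### C.1. Results on Splitting the Cube

Identify the facets $X_0=\{x_n=0\}$ and $X_1=\{x_n=1\}$ with $Q_{n-1}$. For an affine function $z$ on $Q_{n-1}$, we use two kinds of neuron.

- **Type 0.** Take $z+\gamma x_n$ and let $\gamma\to-\infty$. After one vector is rescaled by $e^{-\gamma}$, the list converges to the list of $z$ supported on $X_0$, together with the vector $e^z$ supported on $X_1$.
- **Type 1.** Take $z+\gamma(1-x_n)$ with $\gamma$ finite. Its list consists of the vector $\sigma'(z+\gamma)$ supported on $X_0$, together with $n+1$ vectors that restrict on $X_1$ to the list of $z$.

Call the vectors supported on $X_0$ the *first group*, and the remaining vectors the *second group*. The combined list is independent if the first group is independent and the second group is independent on $X_1$.

These are analytic rank conditions. If each holds for some choice of the parameters, both hold generically, so we may check them separately. The vectors $\sigma'(z)$ span $\mathbb C^{Q_{n-1}}$ by Lemma A.1(1). So do the vectors $e^z$, because their entries are distinct monomials in the exponentiated parameters.

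Let $M(n)$ be the largest number of neurons on $Q_n$ whose lists can be jointly independent.

**Lemma C.1.** *For $n\ge4$, we have $M(n)\ge2\lfloor2^{n-1}/(n+2)\rfloor$. If $U\subset\mathbb C^{Q_n}$ and $\dim U+r\le M(n)$, then the lists of $r$ generic neurons are independent modulo $U$.*

*Proof.* Take $r$ neurons of each type. Each facet receives $r$ lists of length $n+1$ and $r$ further vectors from a spanning family. Within one facet, all of these have independent parameters. Therefore
$$M(n)\ge2\min\{M(n-1),\lfloor2^{n-1}/(n+2)\rfloor\}.$$
Lemma B.1 gives $M(3)\ge1$. For $n=4,\dots,8$, the recursion gives the claimed values $2,4,8,14,24$. For $n\ge9$, induction gives
$$M(n-1)>\frac{2^{n-1}}{n+1}-2\ge\frac{2^{n-1}}{n+2},$$
which proves the first claim.

For the second claim, take $M(n)$ jointly independent lists. The intersection of $U$ with their span projects injectively onto at most $\dim U$ of the list coordinates. Discard the lists containing those coordinates. At least $r$ lists remain, and they are independent modulo $U$. ∎

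### C.2. Boolean Inputs – Theorem 4.4

*Proof.* The last assertion follows from Theorem 4.2. For the others, put $m=n_1$ and $q=m(n+2)+1$. We have $p=q$ if $H=1$, and $p\ge q+2$ if $H\ge2$. By Theorem 4.1, it suffices to show that $Q_n$ is $m$-regular whenever $q\le2^n-2$.

Appendix B.2 covers $m=1$, so let $m\ge2$ and $r=\lfloor m/2\rfloor$. Lemma C.1 and $n\ge17$ give
$$M(n-1)-r\ \ge\ \frac{2^{n-1}}{(n+1)(n+2)}-2\ \ge\ \frac{n^2}2+n+4.\tag{6}$$
Take $r$ neurons of each type, with neuron 1 of type 1. Place the constant vector in the second group.

**Step 1 (Balancing the groups).** If $m$ is odd, one neuron remains. Give it the preactivation $sw$ with $s\to\infty$, where
$$w=\tfrac13+x_n+\sum_{i<n}\varepsilon_i4^ix_i,\qquad\varepsilon_i\in\{\pm1\}.$$
Define the level of $x$ as the largest $i<n$ with $x_i=1$, or as zero if there is none. On level $i\ge1$, the sign of $w$ is $\varepsilon_i$, and $|w|$ lies in $[\frac23 4^i,\frac43 4^i]$. The values of $|w|$ are distinct and increase from each level to the next.

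The greedy basis $B$ for increasing $|w|$ consists of the two points of level zero and the first point of each higher level. The first point of level $i$ lies in $X_0$ exactly when $\varepsilon_i=1$. Using the barycentric coordinates of $B$, the rescaled list converges to the vectors $e_b$, $b\in B$, and $1_{w>0}$.

Choose $\varepsilon_{n-1}=1$ and $\varepsilon_{n-2}=-1$, and choose the other signs so that $|B\cap X_0|=\lfloor(n+3)/2\rfloor$. Then $1_{w>0}$ takes both values on $X_1\setminus B$. Hence $1$, $1_{w>0}$ and the $e_b$ with $b\in B\cap X_1$ are independent on $X_1$. Let $A\subset\mathbb C^{X_1}$ be their span.

If $m$ is even, put $A=\langle1\rangle$ and $B=\varnothing$. In both cases $\dim A\le(n+4)/2$. The two groups have $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$ members, so each has at most $2^{n-1}-1$.

**Step 2 (The first group).** We show that the first group, together with the vector $\sigma''(z_1+\gamma_1)$ on $X_0$, can be made independent.

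Choose $z_1+\gamma_1$ real with distinct entries. By (1), the vectors $\sigma'(z_1+\gamma_1)$, $\sigma''(z_1+\gamma_1)$ and $e_b$, $b\in B\cap X_0$, are independent. By (6) and Lemma C.1, we can add the $r$ lists of type 0 while keeping independence. The remaining $r-1$ vectors come from a spanning family. The total number is at most $2^{n-1}$, so they can be added as well.

**Step 3 (A nondegenerate Hessian).** In Steps 3 and 4 we work on $X_1=Q_{n-1}$, and $L$ and $T(z)$ refer to this cube. We first find $z_1$ whose list is independent modulo $A$, and a functional $\lambda_0$ vanishing on $A+T(z_1)$, such that
$$(\ell,\ell^*)\longmapsto\lambda_0\big(\sigma''(z_1)\ell\ell^*\big)\tag{7}$$
is nondegenerate on $L$.

Order the cube by a small generic perturbation of $-\sum_ix_i$. Consider the upper level sets that consist of the Hamming ball of radius two about the origin and at most $\dim A$ further points. Their indicators are independent, so one of these sets, say $Y$, has $1_Y\notin A$.

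Choose $w^*$ as in Lemma B.1 with $Y=\{w^*>0\}$, and put $z_1=sw^*$. Then $(A+T(z_1))/\sigma'(z_1)$ converges to $L\oplus\mathbb C^P$, where $|P|\le n/2+3$.

A nonzero affine function is nonzero on at least $n-1$ points of the Hamming ball. If its $i$-th slope is nonzero, this follows from the $n-1$ disjoint edges of the ball in direction $i$; for a constant it is clear. Since $|P|<n-1$, the set $Y\setminus P$ contains an affine basis $C$. Let $\mu_+$ be summation over $C$.

Since $|Y\cup P|<2^{n-3}$, no nonzero function of degree at most two vanishes outside $Y\cup P$. Hence some functional $\mu_-$ supported outside $Y\cup P$ agrees with $\mu_+$ on all functions of degree at most two. The difference $\mu=\mu_+-\mu_-$ annihilates $L\oplus\mathbb C^P$.

Choose annihilators $\mu_s$ of $(A+T(z_1))/\sigma'(z_1)$ that converge to $\mu$, and put $\lambda_0(v)=\mu_s(v/\sigma'(z_1))$. By (1), the form (7) converges to
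$$\mu\big((1-2\cdot1_Y)\ell\ell^*\big)=-2\sum_{x\in C}\ell(x)\ell^*(x).$$
This form is nondegenerate, so any sufficiently large $s$ will do.

**Step 4 (The second group).** Let $U$ be the span of $A$, $T(z_1)$ and all vectors $\sigma''(z_1)\ell\ell^*$. Then
$$\dim U\le\frac{n+4}2+(n+1)+1+\frac{n(n-1)}2=\frac{n^2}2+n+4 .$$
By (6) and Lemma C.1, the other $r-1$ lists of type 1 can be chosen independent modulo $U$. Extend $\lambda_0|_U$ to a functional $\lambda$ that vanishes on these lists.

We claim that $\ker\lambda$ is spanned by product vectors $x\mapsto\prod_iy_{i,x_i}$. On product vectors, $\lambda$ is a nonzero multilinear form in the $y_i\in\mathbb C^2$, so it is a squarefree polynomial. By the Nullstellensatz, any other such form that vanishes on its zero set is a scalar multiple of it. This proves the claim.

The second group has at most $2^{n-1}-1=\dim\ker\lambda$ members. We can therefore complete it to an independent list in $\ker\lambda$, using product vectors in the places of the $r$ vectors $e^{z_j}$. Since (7) is nondegenerate, the span of this list contains $\sigma''(z_1)\ell L$ only when $\ell=0$.

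Every product vector is a limit of vectors $e^z$ with $z$ complex and affine. Both properties are stable under perturbation, so they hold for suitable $z_j$, and hence generically.

**Step 5 (Regularity).** Return to $Q_n$, and choose parameters for which the conclusions of Steps 2 and 4 both hold. The $q$ vectors of the limiting lists, including the constant vector, are independent. Let $T_\infty$ be their span, and let $\hat z_1=z_1+\gamma_1(1-x_n)$.

Suppose that $\sigma''(\hat z_1)\ell L\subset T_\infty$. Restricting to $X_1$ and using Step 4 shows that $\ell$ vanishes there, so $\ell=\kappa(1-x_n)$ for a scalar $\kappa$. The vector $\sigma''(\hat z_1)\ell\in T_\infty$ is then supported on $X_0$. Since the second group is independent on $X_1$, this vector lies in the span of the first group. Step 2 gives $\kappa=0$.

Thus (R1) and (R2) hold for the limiting lists. By stability under perturbation, they hold for finite weights close to the limit. Hence $Q_n$ is $m$-regular. ∎
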